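# MINIMUM CUT IN A GIVEN ISOTOPY CLASS OF A PLANAR UNDIRECTED NETWORK IN NEAR-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be a connected undirected network embedded in the sphere, with $n$ edges of nonnegative real cost and any number $h$ of terminal vertices. Let $\Gamma$ be a family of disjoint simple closed curves, each with terminals on both sides, which cross the edges of $N$ a total of $k$ times. A family of curves pays the cost of an edge each time it crosses that edge. We give a deterministic algorithm that finds a cheapest family into which $\Gamma$ can be deformed without passing over a terminal. It runs in time $(n+k)\log^{O(1)}(n+k)$, where the exponent does not depend on $h$. The curves are returned implicitly, by their numbers of crossings with the edges. For two terminals and one curve, the problem is minimum $s$-$t$ cut. Within the same time bound we compute the costs of the shortest paths homotopic to given disjoint simple paths that join distinct point obstacles.

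The best earlier bound known to us for a single closed curve is $O(hnk\log(nk))$, due to Colin de Verdière and Erickson, whose algorithm also handles self-crossing curves.

**Key words.** planar network, minimum cut, shortest homotopic curve, isotopy, graph algorithm

## 1. Introduction

Reif [20] showed that a minimum $s$-$t$ cut of a planar undirected network can be found in time $O(n\log^2 n)$. Frederickson [15] improved this to $O(n\log n)$, and Italiano, Nussbaum, Sankowski and Wulff-Nilsen [17] to $O(n\log\log n)$. These algorithms regard a cut as a closed curve separating $s$ from $t$. Any two such simple curves can be deformed into each other without passing over $s$ or $t$. The algorithms therefore minimize cost over one *isotopy class* of curves.

With four or more terminals there are infinitely many classes, since a cut can weave and spiral among the terminals. We ask whether the minimum cut in every prescribed class can be found in near-linear time. This is the shortest homotopic curve problem of computational topology [6], for simple curves in planar networks.

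Colin de Verdière and Lazarus [8] solved the problem by repeated local shortening. Colin de Verdière and Erickson [7] gave a faster algorithm, which works for arbitrary curves on orientable surfaces. It unrolls the surface along the curve and solves a minimum cut problem in the resulting annulus. For a planar network with $n$ edges and $h$ terminals, and a curve with $k$ crossings, it takes time $O(hnk\log(nk))$. This bound is cubic in general and quadratic even for four terminals. Erickson and Nayyeri [12] find shortest noncrossing walks in time near-linear in $n$ but exponential in the number of obstacles. The faster algorithms for homotopic paths in the Euclidean plane [16], [9], [4] use the fact that shortest paths bend only at obstacles, which fails in a network.

We solve the problem in time $(n+k)\log^{O(1)}(n+k)$, for any number of terminals and any family of disjoint simple curves (Theorem 5 and Corollary 2). The optimal curves may have far more than $n+k$ crossings, so we report how often they cross each edge. We have not optimized the exponent of the logarithm, and for two terminals we do not improve on [17].

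Reif's algorithm cuts the network along one shortest curve and recurses on the two sides. This cannot be applied directly to a curve that passes many times through the same region. The passages depend on one another, so none of them can be fixed first. Instead we keep the network cut into disks along shortest arcs between terminals, and change these arcs until the given curve crosses them only twice. The method has three parts.

(i) By merging parallel edges we store the disks in linear space, however long their boundary arcs are.

(ii) We replace all the arcs at once in near-linear time, provided that each new arc crosses few old ones, or that the change consists of twists.

(iii) We show that $O(\log h\log k)$ such replacements suffice.

For (iii) we use the splitting and shifting of train tracks [19]. Related simplifications of curves, including the treatment of a long spiral in one step, are due to Agol, Hass and Thurston [1], Erickson and Nayyeri [13] and Bell [3]. We need the moves arranged in few simultaneous rounds. We also need every auxiliary vertex to stay close to a terminal, because only terminals can serve as ends of our arcs.

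Section 2 gives definitions. Section 3 adapts Reif's divide and conquer method to stored disks. Sections 4 and 5 treat the two kinds of replacement, and § 6 finds the sequence of replacements. Section 7 gives the algorithm, and § 8 concludes.

## 2. Preliminary definitions

**2.1. Networks and curves.** A *network* $N$ is a connected graph with $n$ edges embedded in the sphere, with a nonnegative cost $c(e)$ for each edge. Loops and multiple edges are allowed. We replace $c(e)$ by the pair $(c(e),1)$ and compare pairs lexicographically. Thus all costs are positive, and two sums of edge costs are equal only if they have equally many terms.

Our machine is a RAM that adds, subtracts and compares costs in unit time. The notation $\tilde O$ hides a fixed power of $\log(n+k)$.

Until the end of § 7 we use, in place of terminals, a set $P$ of $h\ge4$ points, the *punctures*, lying in distinct faces. Let $\Sigma$ be the sphere minus $P$. An *arc* is a path with its ends in $P$ and its interior in $\Sigma$ that cannot be contracted into a puncture. Arcs are *disjoint* if their interiors are. Homotopies and isotopies take place in $\Sigma$ and fix the ends of arcs.

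Curves and arcs avoid the vertices of $N$ and cross its edges transversally. The *cost* $c(\gamma)$ is the sum of the costs of the edges crossed by $\gamma$, with multiplicity. Let $\|\gamma\|$ be the least cost in the homotopy class of $\gamma$. We call $\gamma$ *tight* if $c(\gamma)=\|\gamma\|$.

A *multicurve* $\Gamma$ is a finite family of disjoint simple closed curves in $\Sigma$, each having at least two punctures on either side. Put $\|\Gamma\|=\sum_{\gamma\in\Gamma}\|\gamma\|$. The input is the plane graph $N\cup\Gamma$ with the punctures located in its faces, and $k$ is the number of crossings of $\Gamma$ with $N$. For standard facts about curves we refer to [14].

**2.2. Tight arcs.** In the universal cover of $\Sigma$, a simple arc lifts to *lines*. Each line separates the plane and joins two *ideal points*, which are lifts of punctures. If the arc is tight, every subpath of such a line is a cheapest path between its ends.

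By an *annulus* we mean the region between two disjoint simple loops based at different punctures, with no puncture in its interior. Its *core* is a simple closed curve going once around it. The following exchange argument is standard [7], [8], [20].

PROPOSITION 1. (a) *Consider the lines of finitely many tight simple arcs. Suppose that two lines cross at most once, and not at all if they share an end. Let $\beta$ be a path between ideal points $x\ne y$ that crosses only lines separating $x$ from $y$. Then some cheapest path from $x$ to $y$ crosses each separating line once, and lies on the same side as $\beta$ of every other line.*

(b) *An annulus bounded by tight loops contains a tight curve homotopic to its core.*

*Proof.* (a) If some line joins $x$ to $y$, take one nearest to $\beta$ and run alongside it on the side of $\beta$. Otherwise take a cheapest path with the fewest crossings with lines. Suppose it crosses a line twice, or crosses a line ending at $x$ or $y$. Replace the portion between two consecutive meetings by a path alongside that line. The cost does not increase. The new portion crosses only lines that separate its ends, once each, and the old portion crossed these too. So the number of crossings decreases, a contradiction.

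(b) Take a tight curve in the class with the fewest crossings with the two loops. Its lift gives a periodic walk in the tree dual to their lines. The corresponding covering transformation fixes a node of this tree, so a nonconstant walk must backtrack. At a backtrack we can remove two crossings as in (a). Hence the curve avoids the loops. It winds around one base puncture relative to the other, so it lies in the annulus. □

**2.3. Cells.** A *cell* is a disk obtained by cutting the sphere along paths, with no puncture in its interior. Its boundary is divided by *corners* into *sides*, and each occurrence of a puncture on the boundary is a corner. The edges of $N$ meet the cell in *pieces*. A piece is *anchored* if it ends at a vertex of $N$, and is a *strand* otherwise.

Every side we use is a cheapest path between its ends within the cell. Consequently, *no strand has both ends on the same side*, for otherwise the side could be shortened by running alongside that strand.

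Two strands are *adjacent* if they bound, with two corner-free boundary segments, a quadrilateral containing no other part of $N$. A *band* is a run of successively adjacent strands. We *store* a cell as a plane graph in which each maximal band is one edge, whose cost is the total cost of its strands. This does not change the distances between the remaining faces.

The *size* $|Q|$ of a cell $Q$ is its number of corners plus the sum of the degrees of the vertices of $N$ inside it.

PROPOSITION 2. *A stored cell $Q$ has $O(|Q|)$ edges.*

*Proof.* The strands divide $Q$ into parts that form a tree. At most $|Q|$ parts contain a corner or an anchored piece. No other part is a leaf, since no strand returns to its own side. Any other part of degree two lies within a band. □

The *position* of a point on a side is the cost of the portion of the side that precedes it. Since costs are positive, the position identifies a gap between consecutive pieces. If this gap lies inside a band, we can split the band there by a subtraction, without knowing its individual strands.

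Section 5 uses counters for numbers of strands. We verify in § 7 that these have $\tilde O(1)$ bits.

**2.4. Trees and tours.** An *arc tree* is a set of $h-1$ disjoint simple arcs forming a spanning tree of $P$. It cuts the sphere into one cell. A *tour* is a simple closed curve through all the punctures. It consists of $h$ arcs and has two cells. An arc tree or tour is *tightened* if we have stored the cells of an isotopic system of disjoint tight arcs. This takes $O(n)$ space.

Consider a connected plane graph whose vertices include $P$. Take a spanning forest with one puncture as the root of each component, and add $h-1$ *connecting edges* to obtain a spanning tree $Y$.

Each connecting edge, extended by the forest paths to the two roots, gives an arc. Drawn side by side, these arcs form an arc tree $S(Y)$ in a thin neighborhood of $Y$. Push the boundary of this neighborhood inward so that it touches each puncture once. The result is a tour $\alpha(Y)$ disjoint from $S(Y)$. Each edge of the plane graph crosses $\alpha(Y)$ at most twice.

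## 3. Cutting and gluing cells

The first lemma is the divide and conquer method of Reif [20], as applied to noncrossing paths by Takahashi, Suzuki and Nishizeki [21].

LEMMA 1. *Suppose we are given a stored cell $Q$ and a pattern of $q$ disjoint chords, whose ends are corners or points with given positions. In time $\tilde O(|Q|+q)$ we can realize the chords by disjoint paths, each cheapest in $Q$, and store the resulting cells. The time bound includes the use of Lemma 2.*

LEMMA 2. *Suppose stored cells of total size $z$ are joined along whole sides in the pattern of a tree, and every remaining side is a cheapest path in the union. Then the union can be stored in time $\tilde O(z)$.*

*Proof of Lemma 2.* First let the tree be a star. Split the bands of the central cell at all positions where a band or anchored piece of a neighboring cell begins or ends. Then split the bands of the neighbors at the resulting positions. A band of a neighbor has at most one end on the common side, so no further splitting is needed. Join the matching edges and merge adjacent bands. This takes linear time.

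Any tree with at least two nodes can be partitioned into stars with at least two nodes each. So $O(\log z)$ rounds suffice, and by Proposition 2 each round handles $O(z)$ edges. □

*Proof of Lemma 1.* Make the ends of the chords into corners, splitting bands where necessary. Add auxiliary chords until every part has at most three sides. The parts form a tree of maximum degree three, so some chord divides them in a balanced way.

Realize this chord by a shortest path in the dual graph of the cell. Cut along the path, merge adjacent bands, and recurse on both sides. An excursion across the dividing path can be replaced by a path alongside it at no extra cost. Hence the paths found recursively are cheapest in $Q$.

By Proposition 2, the cells at each of the logarithmically many levels have $O(|Q|+q)$ edges in total. Finally, remove the auxiliary chords by Lemma 2. □

COROLLARY 1. *If an arc tree and a tour are disjoint and one of them is tightened, the other can be tightened in time $\tilde O(n)$.*

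*Proof.* The new arcs are chords of the old cells, and we realize them by Lemma 1. They are tight by Proposition 1(a). The old arcs are now disjoint chords of the new cells, and we remove them by Lemma 2. □

LEMMA 3. *In time $\tilde O(n+k)$ we can find a tightened tour $\alpha_0$, together with the sequences in which curves homotopic to those of $\Gamma$ cross it. These sequences have total length $O(k)$.*

*Proof.* Draw the dual graph of $N$ with the punctures among its vertices, and compute a shortest path forest rooted at $P$. Give each edge between two components a key, equal to the cost of its root-to-root path. Choose connecting edges that form a minimum spanning tree for these keys, as in [18]. Let $Y$ be the resulting spanning tree.

Each arc of $S(Y)$ is a cheapest path between its punctures, and is therefore tight. Indeed, a cheaper path would connect the same two components through edges of smaller key.

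The strands of the cell of $S(Y)$ lie between consecutive arcs that leave a puncture along a common path of the forest. Each such pair of arcs gives one band, whose cost is the distance to the vertex where they part. So a traversal of $Y$ yields the stored cell. Now tighten $\alpha_0=\alpha(Y)$ by Corollary 1.

Push $\Gamma$ close to the dual edges, keeping each puncture on its proper side. Each passage through a face then crosses $\alpha_0$ a bounded number of times. □

## 4. Tightening an arc tree with few crossings

Let $\alpha$ be a tightened tour. Let $S$ be an arc tree, given by its overlay with $\alpha$, each of whose arcs crosses $\alpha$ only $O(\log h)$ times.

Triangulate both cells of $\alpha$ by repeated halving, so that any chord of a cell crosses $O(\log h)$ diagonals. By Lemma 1 and Proposition 1(a), we obtain a triangulation $\Delta$ with tight arcs and stored triangles.

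Draw $S$ across $\Delta$. Remove, innermost first, every segment that joins a side of a triangle to itself or to one of its own ends. Each arc of $S$ now has at most $L=O(\log^2h)$ crossings with $\Delta$. Its lifts cross only lines of $\Delta$ that separate their ends, once each. Computing this overlay takes time $\tilde O(h)$.

A *placement* of $B\subseteq S$ assigns positions to the crossings of $B$ with $\Delta$, respecting their order along each arc of $\Delta$. Applying Lemma 1 in each triangle turns a placement into disjoint arcs isotopic to $B$. The placement is *tight* if these arcs are tight. Arcs that do not cross $\Delta$ are tight in every placement, so we ignore them until the final step.

LEMMA 4. *For each arc of $B$, choose a tight homotopic arc that crosses $\Delta$ in the same sequence. Along each arc of $\Delta$, sort the positions of all these crossings and assign them in order to the crossings of $B$. The resulting placement is tight.*

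*Proof.* Fix a triangle. A segment in it joins two sides, or a corner to the opposite side. Call this pair its *type*. The chosen arcs have as many segments of each type as $B$ has. Two types with no common side force a crossing. Since the arcs of $B$ are disjoint, any two types that occur therefore share a side.

Suppose two segments of the chosen arcs have interleaved ends. Then they intersect. Exchange their portions from a point of intersection to the common side. This preserves the types, the set of endpoints and the total cost. It also reduces the number of interleaved pairs, because a third segment interleaves with no more of the two new segments than of the two old ones.

Eventually no ends interleave. There is only one such pairing with the given types, namely that of $B$. Summing over the triangles, the placement gives arcs of total cost at most $\sum_{\beta\in B}\|\beta\|$. Each of them costs at least its own $\|\beta\|$, so all are tight. □

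THEOREM 1. *Let $\alpha$ be a tightened tour, and let $S$ be an arc tree each of whose arcs crosses $\alpha$ only $O(\log h)$ times. Then $S$ can be tightened in time $\tilde O(n)$.*

*Proof.* We find a tight placement of a set $A\subseteq S$ recursively, starting with $A=S$.

Put $b=4L\lceil\ln h\rceil$. On each arc of $\Delta$, divide the crossings of $A$ into blocks of $b$ consecutive crossings, leaving fewer than $b$ over. There are at most $h$ blocks, and each involves at least $b/L$ different arcs.

Repeatedly select an arc that meets the most blocks not yet met. Each selection meets at least a fraction $b/(L|A|)$ of those blocks. We thus obtain a set $B$ of at most $\lceil|A|/4\rceil$ arcs that meets all blocks. If $|A|<4$ there are no blocks and $B$ is empty. In every case $|B|\le|A|/2$.

Find a tight placement of $B$ recursively, and cut the triangles along it by Lemma 1. The resulting cells have total size $O(n+hL)$. Each has at most three sides on $\Delta$, and each such side carries fewer than $2b$ crossings of $A-B$. So the arcs of $A-B$ pass through any one cell at most $6b$ times in all.

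Let $\beta\in A-B$. Apply Proposition 1(a) to the lines of $\Delta$ and $B$. It shows that some tight arc homotopic to $\beta$ passes through the same sequence of at most $L+1$ cells as $\beta$ does.

Lay copies of these cells in a row, and split bands until they match across every common side. A split never turns back, so it propagates across at most $L$ sides. Join the dual graphs of consecutive cells by forward edges of cost zero. A shortest path in this graph gives the positions of a tight arc homotopic to $\beta$.

The rows for all $\beta$ have total size $O(bL(n+hL))=\tilde O(n)$. Lemma 4 now gives a tight placement of $A$. The recursion has depth $O(\log h)$.

Finally, cut the triangles along the tight placement of $S$. The segments of $\Delta$ are disjoint chords of the cell of $S$, so Lemma 2 removes them. □

## 5. Twisting

The *Dehn twist* about a simple closed curve cuts the surface along the curve, gives one side a full turn, and glues it back. A high power of a twist produces arcs with many crossings, to which Theorem 1 does not apply. We use parametric shortest paths instead.

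Let $H$ be a plane network with vertices $s$ and $t$, and fix a simple path $\pi$ from $s$ to $t$. The *winding number* of a walk in the dual graph is its signed number of crossings with $\pi$. Its *$\lambda$-cost* is its cost minus $\lambda$ times its winding number. Let $\lambda^*$ be the cost of a minimum $s$-$t$ cut, and let $o$ be a face incident to $t$.

THEOREM 2 (Borradaile and Klein [5], in the formulation of Erickson [10]; see [11] for the treatment of ties). *If $H$ has $z$ edges, a tree of $\lambda$-cheapest dual paths from $o$ can be maintained in time $O(z\log z)$ as $\lambda$ increases from $0$ to $\lambda^*$. There are $O(z)$ changes. Each replaces one edge and raises the winding numbers of the affected tree paths by one. At $\lambda^*$ the algorithm finds a directed cycle $C$ of cost $\lambda^*$ and winding number one, consisting of a downward path of the final tree and one further edge.*

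Let an annulus be bounded by tight loops at punctures $p$ and $p'$. Let $a$ be a tight simple arc from $p$ to $p'$ inside it. Cutting the annulus along $a$ gives a cell $Q$ with two sides $a^-,a^+$ that are copies of $a$.

Contract the loop at $p$ to a vertex $t$, and the loop at $p'$ to a vertex $s$. The part of $N$ in the annulus becomes a connected plane network $H$.

LEMMA 5. *From the stored cell $Q$ we can compute $H$, with parallel edges grouped into $O(|Q|)$ bands, in time $\tilde O(|Q|)$. We also obtain the signed number of times each edge crosses $a$.*

*Proof.* Call a band of $Q$ *transverse* if it runs from $a^-$ to $a^+$. Every other band or anchored piece has at most one end on $a^-\cup a^+$. A transverse band translates one interval of positions on $a$ to another. Since bands do not cross, together they define an increasing partial map $f$.

For a run of $r$ consecutive transverse bands, a *chain* is a maximal sequence of their strands in which each strand begins where the previous one ends. We compute the chains in groups of parallel chains. A group is described by its first interval, its last interval and its number of passages through $Q$.

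A new group need begin only at a chain that, at some stage, immediately follows an endpoint of one of the $2r$ intervals of the run. Each endpoint is immediately followed by at most one chain. So $4r$ groups suffice.

Suppose $r=1$, and the band has cost $u$ and translates by $\delta$. Then $\delta\ne0$, since otherwise a strand would close up without meeting a vertex. If $|\delta|\ge u$, the band is itself the only group. Otherwise write $u=q|\delta|+\rho$ with $0\le\rho<|\delta|$. There are at most two groups, of costs $\rho$ and $|\delta|-\rho$, which make $q+1$ and $q$ passages respectively. We find $q$ by repeated doubling.

For $r>1$, divide the run in half and recurse. Because $f$ is increasing, it cannot both map a point of the first half into the second and map a point of the second half into the first. So a chain changes halves at most once. One overlay of the two sorted lists of intervals therefore gives the chains of the whole run.

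Finally, attach the other bands and the anchored pieces to the ends of the chains, or directly to one another, by a last overlay. □

LEMMA 6. *Let $\kappa$ be the core of the annulus and $\tau$ the twist about $\kappa$. Given $Q$ and an integer $m$ with $|m|=O(k)$, we can compute in time $\tilde O(|Q|)$ both $\|\kappa\|$ and the stored cell obtained by cutting the annulus along a tight simple arc homotopic to $\tau^m(a)$.*

*Proof.* By Proposition 1(b) and planar duality, $\|\kappa\|=\lambda^*$. This cost is attained by the simple cycle $C$.

Let $o$ and $o'$ be the faces of $H$ containing $p$ and $p'$. They are incident to $t$ and $s$ respectively. The class of an arc from $p$ to $p'$ in the annulus is determined by its winding number. Lemma 5 gives the winding number of $a$, and hence the winding number $w$ of $\tau^m(a)$. By Proposition 1(a), we need a cheapest dual walk from $o$ to $o'$ with winding number $w$. Any $\lambda$-cheapest walk with that winding number will do.

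Run Theorem 2 on $H$ and on its mirror image. Let $P^+$ and $P^-$ be the initial tree paths to $o'$ in the two runs, and let $w^+$ and $w^-$ be their winding numbers in $H$.

Suppose first that $w^-<w<w^+$. In the strip covering the annulus, a lift of $P^-$ must meet the lift of $P^+$ that ends $w-w^-$ turns beyond it, since their ends interleave. Switching from $P^-$ to $P^+$ at such a common vertex gives a cheapest walk with winding number $w$. It is simple because costs are positive, and the vertex is found in linear time.

Otherwise we may assume by symmetry that $w\ge w^+$. Let $P$ be the path to $o'$ in the final tree, and $w_1$ its winding number. If $w\le w_1$, some tree of the sequence has a path to $o'$ with winding number $w$. We find it by binary search. In both cases so far the path is simple, and we cut $H$ along it directly.

Now let $j=w-w_1>0$. The path $P$ meets $C$, since $C$ separates $t$ from $s$. It does so in a single subpath, since $C$ is a downward tree path plus one edge. Insert $j$ turns of $C$ into $P$. The $\lambda^*$-cost of $C$ is zero, so the resulting walk is $\lambda^*$-cheapest and has winding number $w$.

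This walk can be drawn as a simple arc that spirals across a thin neighborhood of $C$, from the side of $t$ to the side of $s$. For $j\le2$ we cut along it directly. For $j\ge2$ the strands between successive turns lie in a single band. Each further turn adds $\lambda^*$ to the cost of that band and changes nothing else. □

THEOREM 3. *Let $\alpha$ be a tightened tour. Consider $O(h)$ disjoint simple closed curves, each crossing $\alpha$ twice. Let $\tau$ be a product of powers of the twists about them, with exponents of absolute value $O(k)$. In time $\tilde O(n)$ we can tighten $\tau(\alpha)$, and compute $\|\kappa\|$ for each of these curves $\kappa$ that has at least two punctures on either side.*

*Proof.* A curve with fewer than two punctures on one side has a trivial twist, so discard it. Disjoint curves that divide $P$ in the same way are isotopic, so merge them and add their exponents.

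The regions between the remaining curves form a tree, which we root at a region containing a puncture. A region without punctures has at least two children. Color the curves with two colors so that every such region has a child curve of each color.

If we cut along the curves of one color only, every resulting region contains a puncture, because we can descend through curves of the other color until we reach one. We treat the two colors in turn. Twisting about the curves of the first color fixes those of the second, so these still cross the tour twice.

Fix a color and one of the two cells of $\alpha$. Each region $Z$ meets this cell in a single disk, whose boundary contains the punctures of $Z$. Choose one such puncture $p_Z$. Within the cell, join $p_Z$ to every other puncture of $Z$, and to $p_{Z'}$ for each neighboring region $Z'$. These chords can be drawn disjointly. They form an arc tree $S$ disjoint from $\alpha$, which we tighten by Corollary 1.

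Each curve $\kappa$ crosses $S$ exactly once, on an arc $a_\kappa$. A thin neighborhood of $\kappa\cup a_\kappa$ gives an annulus, bounded by one loop at each end of $a_\kappa$. Neither loop contracts into its base, since $\kappa$ has at least two punctures on either side. All these loops are disjoint chords of the cell of $S$.

Realize the loops by Lemma 1. They are tight by Proposition 1(a). Apply Lemma 6 in each annulus, and then remove the loops by Lemma 2. We have now tightened $\tau(S)$. Since $\tau(\alpha)$ is disjoint from $\tau(S)$, Corollary 1 tightens $\tau(\alpha)$. □

## 6. Unwinding the multicurve

This section makes no use of the costs. We allow triangulations of the sphere to have loops, multiple edges and triangles glued to themselves.

A *guide* for a multicurve is a triangulation $T$ whose vertices are the punctures and some *auxiliary* vertices, with the following properties.

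(i) The multicurve, after an isotopy, avoids the vertices and meets each triangle in segments joining different sides. The *weight* $x(e)$ is its number of crossings with the edge $e$.

(ii) Each triangle has a distinguished corner, its *apex*, which no segment cuts off. Thus the weight of the opposite side, the *base*, is the sum of the weights of the two other sides, the *legs*.

(iii) Each auxiliary vertex is the apex of exactly three triangles.

To obtain a first guide for $\Gamma$, triangulate the cells of $\alpha_0$ by repeated halving. Compute the weights by cyclically cancelling backtracks in the crossing sequences of the curves.

If a triangle has a corner that no segment cuts off, make it the apex. Otherwise place an auxiliary vertex in the central region of the triangle and join it to the three corners. It is the apex of the three new triangles. This guide has at most $3h$ vertices and weights $O(k)$, and is found in time $\tilde O(h+k)$.

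LEMMA 7. *In a guide with at most $3h$ vertices, every vertex is within $O(\log h)$ edges of a puncture.*

*Proof.* Let $V_r$ be the set of vertices within distance $r$ of a given vertex, and suppose $V_r$ contains no puncture. The $3|V_r|$ triangles with apex in $V_r$ are faces of the connected subgraph induced by $V_{r+1}$. By Euler's formula, the faces $F$ of that subgraph satisfy

$$\sum_F(\deg F-2)=2|V_{r+1}|-4 .$$

The only negative terms come from faces bounded by a single loop. Inside such a face, the triangle along the loop has its third vertex in $V_{r+2}-V_{r+1}$. Hence

$$3|V_r|\le 2|V_{r+1}|+|V_{r+2}-V_{r+1}|\le2|V_{r+2}| .$$

So the balls grow by a factor $3/2$ every two steps until they reach a puncture. □

A *flip* replaces the edge between two different triangles by the other diagonal of their quadrilateral. We flip only bases. Such a flip turns a guide into a guide, as the following two cases show.

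*The edge is the base of both triangles.* Let the apexes be $u$ and $v$. Let the legs at $u$ have weights $y_1,y_2$, and let the corresponding legs at $v$ have weights $z_1,z_2$. Then $y_1+y_2=z_1+z_2$, and we may assume $y_1\ge z_1$. The new edge has weight $y_1-z_1=z_2-y_2$. The new triangles have the sides of weights $y_1$ and $z_2$ as bases, with apexes $v$ and $u$.

*The edge is the base of one triangle and a leg of the other.* The quadrilateral has consecutive sides of weights $y_1,y_2,y_3$ and $y_1+y_2+y_3$. Its diagonals have weights $y_1+y_2$ and $y_2+y_3$. With either diagonal, the apexes are the two ends of the side of weight $y_2$.

In both cases the apexes remain the same vertices, and the maximum weight does not increase.

Suppose all weights are at most $W$. Call an edge *heavy* if its weight exceeds $W/2$, and *light* otherwise. A triangle with a heavy side has a heavy base and at most one heavy leg. Call it a *link* if it has a heavy leg, and a *cap* if it does not.

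Joined along heavy edges, these triangles form *strips*. A strip is either a row of links between two caps, or a cycle of links. The light leg of each link lies on one of the two *borders* of its strip. We say that a link *points* toward its base.

LEMMA 8. *Flip the base of a link $D$, which it shares with a different triangle $D'$. If $D'$ is a cap, or a link with its light leg on the same border as that of $D$, then the new edge is light. Otherwise, either the new edge is light, or the two light legs exchange their order along the strip and the link containing the light leg of $D$ points in the same direction as before.*

*Proof.* Let the heavy and light legs of $D$ have weights $y$ and $z$.

In the first case, let $z'$ be the weight of the light leg of $D'$ on the same border. If the flipped edge is the base of $D'$, the new weight is $|z-z'|\le W/2$. If it is not, the new weight is $z+z'\le W-y<W/2$.

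In the second case, let $z'$ be the weight of the light leg of $D'$. The new edge has weight $y-z'$ or $y+z'$, according as the flipped edge is or is not the base of $D'$. The far heavy side of $D'$ has weight $y+z-z'$ or $y+z+z'$ respectively. That side is the base of the new triangle whose legs are the new edge and the light leg of $D$. □

Thus a link can be advanced along its strip, passing links of the other border, until a light edge appears. A *round* treats all strips simultaneously, as follows.

(a) *A strip with at least five links.* Divide it into groups of five consecutive links, leaving at most four over. In each group, three links have their light legs on the same border. The middle one of these points toward one of the other two. Advancing it produces a light edge after at most three flips, all within the group.

(b) *A row with at most four links.* Advance any link. A light edge appears after at most four flips. If there is no link, flip the common base of the two caps. The new weight is a difference of two light weights, so the new edge is light.

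(c) *A cycle with at most four links, two of which have their light legs on the same border.* Advancing one of these two produces a light edge after at most three flips.

(d) *A cycle of two links with light legs on opposite borders.* We call this a *ring*. Its borders are two loops, whose base vertices are joined by its two heavy edges $e$ and $f$. Its *core* is the closed curve that crosses $e$ and $f$ once each. Let $d=x(e)-x(f)\ge0$. Both loops have weight $d$.

If $d>0$, then $e$ is the base of both triangles. Flipping it changes the pair of weights from $(x(f)+d,\,x(f))$ to $(x(f),\,x(f)-d)$. Its effect on the triangulation is one twist about the core. Let $m\le W$ be the least integer with $x(f)-md\le W/2$. We perform $m$ successive flips as a single power of the twist.

If $d=0$, the ring contains $x(e)$ components of the multicurve, each parallel to the core. We *retire* these components, that is, we delete them and set $x(e)=x(f)=0$.

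No other strip can occur. A cycle of one link would be a triangle folded around a vertex, with a light leg of weight zero. It would contain a component enclosing only that vertex, whereas every component encloses at least two punctures.

THEOREM 4. *Starting from the first guide, all components of $\Gamma$ are retired within $O(\log h\log k)$ rounds. Each round is computed in time $\tilde O(h)$.*

*Proof.* Begin with $W=O(k)$ a power of two that bounds all weights. A strip with $q$ links has at most $q+1$ heavy edges, and a round removes at least $\max(1,\lfloor q/5\rfloor)\ge(q+1)/10$ of them. Light edges are not changed. So after $O(\log h)$ rounds no heavy edge remains, and we halve $W$. After the rounds with $W=1$, all weights are zero. □

## 7. The minimum isotopic cut algorithm

Call a spanning tree of a guide *shallow* if it is obtained as in § 2.4 from a breadth-first forest rooted at $P$.

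ALGORITHM ISOTOPIC-MIN-CUT$(N,P,\Gamma)$.

```
begin
  α ← the tightened tour α₀ of Lemma 3;
  T ← the first guide for Γ;  total ← 0;
  while T has an edge of positive weight do
    begin
      (1) Y ← a shallow spanning tree of T;
          tighten S(Y) from α by Theorem 1;
          α ← α(Y), tightened by Corollary 1;
      (2) determine the next round, and let τ be its product of twists;
          apply Theorem 3 to the cores of its rings;
          for each component retired in a ring with core κ, add ‖κ‖ to total;
          perform the twists and retirements in T;  α ← τ(α);
      (3) perform the remaining flips of the round in T
    end;
  return total
end
```

THEOREM 5. *Let $N$ be a connected plane network with $n$ edges of nonnegative cost and $h\ge4$ punctures in distinct faces. Let $\Gamma$ be a multicurve with $k$ crossings. In deterministic time $\tilde O(n+k)$ we can compute $\|\Gamma\|$. In the same time we can compute, for some multicurve of cost $\|\Gamma\|$ isotopic to $\Gamma$, its number of crossings with each edge.*

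*Proof.* We first check the hypothesis of Theorem 1 in step (1). In the first iteration, $\alpha$ consists of edges of $T$. In each later iteration, $\alpha$ is the tour of a spanning tree of the triangulation as it stood before the preceding step (3). It meets each triangle of that triangulation in a bounded number of segments, and it avoids the auxiliary vertices.

Step (3) makes at most four flips in each of several disjoint groups of triangles. So in every iteration, each edge of $T$ can be drawn with $O(1)$ crossings with $\alpha$. By Lemma 7, each arc of $S(Y)$ follows $O(\log h)$ edges of $T$. It therefore crosses $\alpha$ only $O(\log h)$ times, and the overlay can be written down in time $\tilde O(h)$.

Next we check the hypothesis of Theorem 3 in step (2). The core of a ring separates the two vertices of the ring, and it crosses only the two heavy edges that join them. The spanning tree $Y$ contains exactly one of these edges. So the core crosses $\alpha(Y)$ exactly twice. The cores of different rings are disjoint.

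By Theorem 4, each component of $\Gamma$ is retired exactly once, and it is then isotopic to the core of its ring. So the algorithm returns $\|\Gamma\|$. There are $O(\log h\log k)$ iterations, each taking time $\tilde O(n)$, provided that the counters of § 5 have $\tilde O(1)$ bits.

To verify this, consider any change of the system of tight arcs. Each new arc is homotopic to an arc with $(n+k)^{O(1)}$ crossings with the preceding system. By Proposition 1(a), it has a tight representative that makes $(n+k)^{O(1)}$ passages through the preceding cells. This representative crosses each piece at most once per passage. By our convention on costs, all tight representatives have equally many crossings with $N$.

Hence each change multiplies the total number of pieces by at most $(n+k)^{O(1)}$. There are $\tilde O(1)$ changes, so the number of pieces is always at most $2^{\tilde O(1)}$. This bounds the counters. A cost can be multiplied by such a counter with $\tilde O(1)$ additions.

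It remains to find the crossing numbers. For each component of $\Gamma$, the cycle $C$ of Lemma 6 represents a tight simple curve isotopic to it. Regard the edge costs as indeterminates. Every band cost and position is then the formal sum of the edges it stands for. The additions and subtractions by which we compute them are identities between formal sums, because we split bands only at gaps between strands, and the two sides of an arc meet the same sequence of edges.

Compute each $\|\kappa\|$ as the sum of the band costs along $C$, and record all these operations. We obtain a straight-line program of length $\tilde O(n+k)$ for the linear form $\sum_e z_e\,c(e)$, where $z_e$ is the number of times the tight curves cross $e$. One backward pass through the program gives all the coefficients $z_e$, as in [2]. Since $z_e\le2^{\tilde O(1)}$, this pass can be carried out modulo a number with $\tilde O(1)$ bits.

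The tight curves may cross one another. Two of them that cross can be isotoped apart, so they bound a bigon without punctures [14, Proposition 1.7]. Choose one that is innermost for this pair and exchange its two sides. Both curves remain simple and in their isotopy classes, every $z_e$ is unchanged, and the number of mutual crossings decreases. Repeating this gives disjoint curves, which form the required multicurve. □

We now return to terminal vertices. If every face has at most three sides, then disjoint curves with no segment returning to the same side of a face are determined by their numbers of crossings with the edges. These numbers are their *normal coordinates*. From them the curves can be traced in time linear in $n$ plus their total number of crossings.

COROLLARY 2. *Let $N$ be a connected plane network with $n$ edges of nonnegative cost and any set of terminal vertices. Let $\Gamma$ be a family of disjoint simple closed curves, each with a terminal on both sides, with $k$ crossings in all. A cheapest family isotopic to $\Gamma$ in the sphere minus the terminals can be computed in time $\tilde O(n+k)$. It is given by its normal coordinates in a network obtained from $N$ by adding edges of cost zero.*

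*Proof.* Subdivide each face by repeated halving, with edges of cost zero, until all faces have at most three sides. This multiplies $k$ by $O(\log n)$. At each terminal attach two small loops of cost greater than $c(\Gamma)$, and put one puncture inside each. Now $\Gamma$ is a multicurve, and we apply Theorem 5.

Every family isotopic to $\Gamma$ relative to the terminals can be drawn away from the small loops at the same cost, and it is then isotopic to $\Gamma$ in $\Sigma$.

Conversely, the family we find is too cheap to cross a small loop. None of its curves lies inside a small loop, since each encloses at least two punctures. Forget one puncture of each pair, and shrink the small loops into their terminals. This shows that the family is isotopic to $\Gamma$ relative to the terminals. Being cheapest, it has no segment returning to the same side of a face. □

COROLLARY 3. *Let $N$ and $P$ be as in Theorem 5. Suppose we are given disjoint simple arcs $\beta_1,\ldots,\beta_r$ whose $2r$ ends are distinct punctures, with $k$ crossings in all. Then all the costs $\|\beta_i\|$ can be computed in time $\tilde O(n+k)$.*

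*Proof.* Run the algorithm on the boundaries of thin neighborhoods of the arcs. When the curve around $\beta_i$ is retired, the core of its ring crosses the tightened tour twice. One side of the core contains the two ends of $\beta_i$ and no other puncture. So these two punctures are consecutive on the tour, and the arc of the tour between them lies on that side.

A disk with two punctures contains only one homotopy class of simple arcs joining them. Hence this tight arc is homotopic to $\beta_i$. Its cost can be read from the stored cells. □

## 8. Conclusion

The minimum cut in any prescribed isotopy class of a planar undirected network can be found in near-linear time, whatever the number of terminals. Up to logarithmic factors, the problem is thus no harder than minimum $s$-$t$ cut.

Our proof uses planarity in Lemma 7 and in the construction of tours. It uses the simplicity of the curves throughout § 6. We leave open whether the same bound holds on surfaces of arbitrary genus, or for curves that cross themselves.
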